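\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\one}{\mathbf 1^{\top}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\begin{document}

\title{Finite-size corrections to all orders in dilute systems:
the satisfiable phase of 2-sat and other regimes beyond percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the averaged ground state entropy of random 2-sat has an asymptotic expansion to all orders in $1/N$ throughout the satisfiable phase $\alpha<1$. The coefficients are infinitely differentiable in the clause density $\alpha$, in particular at the percolation threshold, and the first correction is given by an explicit convergent sum over loops. We prove the same for $K$-sat when $\alpha<2/K$ and, for large $K$, when $\alpha\le 2^{K-6}/K^2$, which is far beyond Gibbs uniqueness. The result also holds for the free energy of Ising models with bounded couplings and fields on sparse random graphs in two regimes: ferromagnets in a uniformly positive field at every positive temperature and every connectivity, and couplings of any sign at high temperature. In these regimes it establishes the loop series predicted with the replica method.
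\end{abstract}

\section{Introduction}

Two kinds of calculation give the finite-size corrections of dilute disordered systems. The first is the cluster expansion of Semerjian and Cugliandolo~\cite{SC}, in which a connected component with $l$ loops enters the entropy per site at order $N^{-l}$. It is justified only below the percolation threshold. Above it the giant component has an extensive number of loops, and Ref.~\cite{SC} asked whether these spoil the expansion or produce a singularity. It also proposed comparing the corrections with those of the replica symmetric ({\sc rs}) theory. The second kind uses replicas or the cavity method~\cite{MR,Ferrari}. In this way Ferrari {\it et al.}~\cite{Ferrari} predicted that the first correction is a sum over loops whose sites carry cavity fields. Their argument applies beyond percolation but is not rigorous.

Rigorous work has concentrated on the leading term. The entropy of Monasson and Zecchina~\cite{MZ} has been confirmed for 2-sat in the satisfiable phase~\cite{Ach}, for $K$-sat in the Gibbs uniqueness regime~\cite{MS,Uniq}, and recently for large $K$ up to condensation~\cite{HLY}. The limiting free energy of the ferromagnet is also known~\cite{DM}, as are limit laws for fluctuations~\cite{CLT,IsingCLT}. The term of order one in $\ln Z$ is known in symmetric situations where the cavity fields vanish, such as the paramagnetic Viana--Bray model in zero field~\cite{VB,GT}. We know of no proof that identifies it beyond percolation when the cavity fields have a nontrivial distribution, as they do in $K$-sat.

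Here we obtain this term and prove that the expansion continues to all orders. For 2-sat the result covers the whole satisfiable phase. For large $K$ it reaches densities of order $2^K/K^2$, whereas percolation occurs at $1/(K(K-1))$ and uniqueness is lost at $(2+o(1))\ln K/K$~\cite{MS}. For ferromagnets in a positive field it covers all positive temperatures. Theorem~\ref{main} lists the precise assumptions.

The proof removes one site at a time, as in the rigorous cavity method~\cite{Tal,HLY}, and sorts the resulting terms by Hoeffding's decomposition~\cite{Hoef}. The main point is that very weak information about correlations suffices. If the {\sc rs} solution is linearly stable, a bound $N^{-\delta r}$ on observables centred at $r$ sites, with any $\delta>0$, improves itself to a complete expansion in integer powers of $1/N$.

Section~\ref{models} defines the models and states the result. Section~\ref{method} develops the method and Section~\ref{sat} applies it to $K$-sat. In Section~\ref{disc} we compare the outcome with the cluster series. Section~\ref{mag} treats magnets and Section~\ref{concl} concludes. Two lemmas are proved in the Appendix.

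\section{K-satisfiability and dilute magnets}\label{models}

Take $N$ spins $s_i=\pm1$ and $M$ independent factors. Each factor has a uniformly chosen ordered $K$-tuple of distinct sites and an independent random weight $\psi(s_1,\dots,s_K)$, whose law is invariant under permutations of the arguments. The sites carry independent copies of a positive weight $\omega(s)$. We set
\[
Z=\sum_{s}\prod_i\omega_i(s_i)\prod_a\psi_a(s_{\partial a}),\qquad S(N,M)=\E\ln Z .
\]
For a magnet, $K=2$, $\psi=e^{\beta Jss'}$ and $\omega=e^{\beta Hs}$, with $0<\beta<\infty$ and bounded random $J$ and $H$.

To count ground states we allow weights $az^e$, with $a>0$, $e\in\mathbb Z$ and $z$ infinitesimal. They multiply as usual, a sum retains only its terms of lowest exponent, and we define $\ln(az^e)=\ln a$. For $K$-sat, $\omega=1$, and $\psi$ equals $z$ on one uniformly chosen configuration and $1$ on the others. Then $\ln Z$ is the ground state entropy of Ref.~\cite{SC}: the logarithm of the number of assignments that violate as few clauses as possible. Random 2-sat is satisfiable with high probability for $M/N\to\alpha<1$, and unsatisfiable for $\alpha>1$~\cite{CR}. We always assume that $\ln\psi$ and $\ln\omega$ are bounded.

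Put $c=\alpha K(K-1)$, so that percolation occurs at $c=1$. The {\it Poisson tree} is the rooted random tree in which each site has a Poisson$(K\alpha)$ number of child factors, each with $K-1$ child sites. Depth is counted in factors. A law $\pi$ on positive probability vectors $\nu=(\nu(+),\nu(-))$ is an {\sc rs} solution if it is preserved by
\begin{equation}\label{RS}
\nu(s)\propto\omega(s)\prod_{a=1}^d\ \sum_{s_2,\dots,s_K}\psi_a(s,s_2,\dots,s_K)\prod_{j=2}^K\nu_{aj}(s_j),
\end{equation}
where $d$ is Poisson$(K\alpha)$, $\nu_{aj}\sim\pi$, and all inputs are independent. Let $\nu_R$ be the root marginal of the Poisson tree cut at depth $R$. In the cases below we shall see that $\nu_R$ converges, and $\pi=\pi_\alpha$ will be the law of its limit.

A {\it chain} of length $n$ is a row of $n$ factors in which consecutive factors share one site, called a joint. Two further sites, one at each extremity, are its ends. The remaining $K-2$ sites of each factor are pendant. Identifying the two ends gives a {\it loop} with $n$ joints. To {\it dress} such a diagram, we replace every $\omega$ by an independent $\nu\sim\pi_\alpha$. Let $F^o_n(\alpha)$ and $F^c_n(\alpha)$ be the values of $\E\ln Z$ for the dressed chain and the dressed loop.

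\begin{theorem}\label{main}
Consider one of the following cases.
\begin{enumerate}
\item[(a)] $K$-sat with $K\ge2$ and $\alpha_*<2/K$.
\item[(b)] $K$-sat with $K$ sufficiently large and $\alpha_*=2^{K-6}/K^2$.
\item[(c)] A magnet with $J\ge0$ and $H\ge H_0>0$, for any $\beta$ and any $\alpha_*$.
\item[(d)] A magnet with $2\alpha_*\,\E\tanh(\beta|J|)<1$.
\end{enumerate}
There are functions $s_0,s_1,\dots\in C^\infty[0,\alpha_*]$ such that, for every $A$,
\begin{equation}\label{expansion}
S(N,M)=\sum_{j=0}^{A}N^{1-j}s_j(M/N)+O(N^{-A})
\end{equation}
uniformly for $M_A\le M\le\alpha_*N$, where $M_A$ is a constant. The leading coefficient is the {\sc rs} value, given by $s_0(0)=\E\ln\sum_s\omega(s)$ and $s_0'=F_1^o$. The next one is
\begin{equation}\label{loop}
s_1(\alpha)=\sum_{n\ge2}\frac{c^n}{2n}\Big[F^c_n-n\big(F^o_n-F^o_{n-1}\big)\Big]-\frac\alpha2\,s_0''(\alpha),
\end{equation}
and this series converges exponentially fast.
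\end{theorem}

\section{The method}\label{method}

Constants $C$ and $\rho<1$ may change from line to line. They are uniform in $\alpha\in[0,\alpha_*]$.

\subsection{Test functions}

A {\it tensor with $\ell$ legs} is a family $W$ of nonzero weights indexed by $\{\pm1\}^\ell$. We write $\osc W=\max\ln W-\min\ln W$. A {\it test function} is a real function $\varphi(W)$ that is unchanged when $W$ is multiplied by a weight and that, for fixed exponents, is smooth in the variables $\ln W(s)$, with
\[
\|\varphi\|_k=\sup_W\max_{|\gamma|\le k}\frac{|\partial^\gamma\varphi(W)|}{1+\osc W}<\infty\qquad\text{for all }k.
\]
We write $\av{\varphi}_{N,M}=\E\varphi(W)$, where $W(s_1,\dots,s_\ell)$ is the partition function with the spins of $\ell$ distinct marked sites prescribed. We set $\av\varphi=0$ when the ensemble is undefined. Clearly
\begin{equation}\label{crude}
|\av\varphi_{N,M}|\le C(N+|M|)\|\varphi\|_0 .
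\end{equation}
The basic example is $g(W)=\E\ln\sum_s\psi(s)W(s)-\ln\sum_sW(s)$, which has $K$ legs and satisfies
\begin{equation}\label{increment}
S(N,M+1)-S(N,M)=\av g_{N,M}.
\end{equation}

Let $U$ be a linear map from $\ell'$ legs to $\ell$ legs, whose entries are weights or zero and which has no zero row. Each $\ln(UW)(s)$ is the logarithm of a sum of exponentials, so its derivatives of a given positive order are bounded by a universal constant. The chain rule gives
\begin{equation}\label{compose}
\|\varphi\circ U\|_k\le C_k^{\ell}\,(1+\ell'+\osc U)\,\|\varphi\|_k ,
\end{equation}
with $\osc U$ taken over the nonzero entries.

Let $P=\nu\one$ with $\nu\sim\pi$. Acting on a leg, it sums over that spin and replaces it by an independent spin of law $\nu$. Define commuting projections
\[
(\Pi_i\varphi)(W)=\E\varphi(P_iW),\qquad Q_i=1-\Pi_i ,
\]
where $P_i$ acts on leg $i$. We call $\varphi$ {\it centred} in leg $i$ if $\Pi_i\varphi=0$. Since $\Pi_i\varphi$ depends only on the sum of $W$ over leg $i$, that leg can be dropped from it. We write $\pi(\varphi)$ for the constant $\Pi_1\cdots\Pi_\ell\varphi$.

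The transfer matrix of a dressed chain is
\[
T(s,s')=\nu(s)\sum_{s_3,\dots,s_K}\psi(s,s',s_3,\dots,s_K)\prod_{j\ge3}\nu_j(s_j).
\]
Letting it act on leg 1, we put $(\cT\varphi)(W)=\E\varphi(TW)$ and $\cL=c\,Q_1\cT$. The operator $\cL$ is the linearized cavity recursion. It preserves centring in the other legs. We need three hypotheses.
\begin{itemize}
\item[(M)] {\it Moments.} All moments of $\osc\nu$ are bounded.
\item[(S)] {\it Stability.} For each $k$ there is $k'$ with $\|\cL^n\varphi\|_k\le C^\ell\rho^n\|\varphi\|_{k'}$.
\item[(W)] {\it Weak decorrelation.} For each $A$ there are $r$ and $k$ such that $|\av\varphi_{N,M}|\le C^\ell N^{-A}\|\varphi\|_k$ whenever $\varphi$ is centred in $r$ legs and $|M-\alpha N|\le\sqrt N$.
\end{itemize}

\begin{theorem}\label{general}
If {\sc rs} solutions $\pi_\alpha$ satisfy {\rm(M)}, {\rm(S)} and {\rm(W)} uniformly on $[0,\alpha_*]$, the conclusions of Theorem~\ref{main} hold.
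\end{theorem}

The next two subsections prove this.

\subsection{The expansion to all orders}

Fix $\alpha$ and put $x=1/N$, $t=M/N-\alpha$ and $b=Nt$. A family $u_\varphi(N,M)$, indexed by test functions, belongs to $\cE_A$ if there is a constant $L$ with the following property. With $B=L^\ell\|\varphi\|_L$, there is a polynomial $\mathsf P_\varphi$ of degree less than $A$ (zero if $A\le0$), with coefficients bounded by $B$, such that
\begin{equation}\label{class}
|u_\varphi(N,M)-\mathsf P_\varphi(x,t)|\le B(1+|b|)^LN^{-A}\qquad(M\ge L).
\end{equation}
If $|b|>\sqrt N$ or $\ell>\ln N$, this follows from (\ref{crude}) by enlarging $L$, so only the opposite case matters. We shall use three closure properties.

(i) Multiplication by a smooth function of $(x,t)$ preserves $\cE_A$. It maps $\cE_{A-1}$ into $\cE_A$ if the function vanishes at the origin.

(ii) The shift $(N,M)\to(N-n,M-e)$, with $n\le N/2$, replaces $(x,t)$ by $(x,\,t+(\alpha n-e)x)/(1-nx)$. As long as $M-e\ge L$, it preserves (\ref{class}), with a larger exponent and at the cost of a factor polynomial in $n+|e|$.

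(iii) We may sum over $d$ terms of size $C^dB$, shifted by $0\le e\le d$, against weights that are at most $(C(\alpha+M/N))^d/d!$ and whose Taylor coefficients and remainders of fixed order are at most $C^{\ell+d}/d!$. Indeed, the terms with $d>\ln N$ are negligible. If $M\ge2L$, the terms with $M-e<L$ have $d>M/2$, and their total weight is at most $(C(1+|b|)/N)^{M/2}$. They are negligible after raising the lower limit on $M$.

We now show by induction on $A$ that $\av\varphi\in\cE_A$. For $A=-1$ this is (\ref{crude}). Assume it for $A-1$, and write $\equiv$ for equality modulo $\cE_A$.

\medskip\noindent{\it Removing a site.}
The first marked site belongs to $d$ factors with probability
\[
\frac{K^d}{d!}\,(1-Kx)^{(\alpha+t)/x-d}\prod_{i<d}(\alpha+t-ix).
\]
At the origin this is the Poisson$(K\alpha)$ probability $p_d$. The $d(K-1)$ other slots of these factors may coincide with each other or with marked sites. A pattern of coincidences that involves $q$ unmarked sites has probability $(N-\ell)_q/((N-1)_{K-1})^d$, in terms of falling factorials. There are at most $(\ell+Kd)^{2j}$ patterns with $j$ coincidences, and the probability of at least $j$ coincidences is $O((\ell+Kd)^{2j}N^{-j})$. So only those with $j\le A$ need be kept.

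Given $d$ and the pattern, $W=UW'$. Here $W'$ is a tensor of the ensemble $(N-1,M-d)$, and $U$ is independent of it with $\osc U\le C(1+d)$. By (\ref{compose}), $\E\,\varphi\circ U$ is a test function of norm at most $C^{\ell+d}\|\varphi\|_k$. Call it $\varphi^{(d)}$ when there is no coincidence. By (i)--(iii) and the induction hypothesis, only the values of the weights at the origin matter:
\begin{equation}\label{cavity}
\av\varphi_{N,M}\equiv\sum_dp_d\av{\varphi^{(d)}}_{N-1,M-d}.
\end{equation}
Insert $1=\Pi_i+Q_i$ on each new leg. By (\ref{RS}), the terms with no $Q$ add up to $\Pi_1\varphi$. Since $d\,p_d=K\alpha\,p_{d-1}$, those with one $Q$ add up to $\cL\varphi$. Thus, up to dropping and relabelling legs,
\begin{equation}\label{hoeff}
\sum_dp_d\varphi^{(d)}=\Pi_1\varphi+\cL\varphi+(\text{terms centred in at least two new legs}).
\end{equation}
For each $d$ there are at most $2^{Kd}$ such terms, and they inherit any centring of legs $2,\dots,\ell$.

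\medskip\noindent{\it A downward induction.}
Let $\nabla$ be the forward difference in $M$. Let $H(r,j)$ be the statement that $\nabla^j\av\varphi\in\cE_A$ for $\varphi$ centred in at least $r$ legs. We want $H(0,0)$.

First, $H(r,j)$ holds when $r+j$ is large. To compute $\nabla^j$, add $j$ random factors. Coincidences among their sites and the marked sites have probability $O(1/N)$ and contribute an element of $\cE_A$. What remains is the average of a test function with $jK$ new legs, obtained by taking, for each added factor, the difference between its presence and its absence. The product of the $\Pi_i$ over the $K$ legs of one factor annihilates this function, because the factor then multiplies the tensor by a scalar. The function is therefore a sum of $K^j$ functions centred in $r+j$ legs, and (W) applies.

Now descend on $r+2j$. Every $\varphi$ is a constant plus at most $\ell$ functions with a centred leg, so $H(1,j)$ implies $H(0,j)$. Let $r\ge1$, with leg 1 centred. Apply $\nabla^j$ to (\ref{cavity}) and use
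\[
\nabla^j\av{\varphi^{(d)}}_{N-1,M-d}=\nabla^j\av{\varphi^{(d)}}_{N-1,M}-\sum_{e=1}^d\nabla^{j+1}\av{\varphi^{(d)}}_{N-1,M-e}.
\]
The last sum is covered by $H(r-1,j+1)$. In (\ref{hoeff}) the first term vanishes and the last ones are covered by $H(r+1,j)$. Hence
\[
u_\varphi(N,M):=\nabla^j\av\varphi_{N,M}-\nabla^j\av{\cL\varphi}_{N-1,M}\in\cE_A .
\]
Since $\cL\varphi$ is centred in the same $r$ legs, we can iterate $m=\lfloor N/2\rfloor$ times:
\[
\nabla^j\av\varphi_{N,M}=\sum_{n<m}u_{\cL^n\varphi}(N-n,M)+\nabla^j\av{\cL^m\varphi}_{N-m,M}.
\]
By (S) and (\ref{crude}) the last term is exponentially small. By (S) and (ii) the polynomials and errors of the other terms are summable over all $n$, with exponentially small tails. This proves $H(r,j)$ and completes both inductions.

\medskip\noindent{\it Smoothness.}
Let $\gamma_{ij}(\alpha)$ be the coefficient of $t^ix^j$ in the polynomial $\mathsf P^\alpha$ of $\av\varphi$. The difference $\mathsf P^\alpha(x,t+h)-\mathsf P^{\alpha+h}(x,t)$ is $O(|h|^A)$ at the points given by $N=n\lceil1/|h|\rceil$, $1\le n\le A$, and by $A$ consecutive values of $M$ starting from $\lceil(\alpha+h)N+L\rceil$. These nodes have size and spacing of order $|h|$. By Lagrange interpolation, first in $t$ and then in $x$, the coefficient of $t^ix^j$ in the difference is $O(|h|^{A-i-j})$. The same interpolation shows that $\gamma_{ij}$ does not depend on $A$. Consequently
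\[
\gamma_{ij}(\alpha+h)=\gamma_{ij}(\alpha)+(i+1)\gamma_{i+1,j}(\alpha)h+O(h^2).
\]
So $\gamma_j=\gamma_{0j}$ is $C^\infty$, and each of its derivatives has a bound $C^\ell\|\varphi\|_k$. Choosing $\alpha=M/N$ gives
\begin{equation}\label{local}
\av\varphi_{N,M}=\sum_{j<A}N^{-j}\gamma_j(M/N)+O(N^{-A}).
\end{equation}
The functional $\varphi\mapsto\gamma_0$ takes the same value on $\varphi$ and on (\ref{hoeff}). By (W) it vanishes when many legs are centred. Descending on their number, we find that it takes the same value on a centred $\varphi$ and on $\cL^n\varphi$, so it vanishes by (S). Thus $\gamma_0=\pi(\varphi)$.

Finally, sum (\ref{increment}) from $L$ to $M-1$, using (\ref{local}) and the Euler--Maclaurin formula. The initial term is a finite sum over the arrangements of $L$ factors. It equals $N\,\E\ln\sum_s\omega(s)$ plus a rational function of $N$ that tends to $LF_1^o(0)$. This gives (\ref{expansion}) with $s_1(0)=0$ and, for $\varphi=g$,
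\begin{equation}\label{gammas}
\gamma_0=s_0'=F^o_1,\qquad\gamma_1=s_1'+\tfrac12s_0'' .
\end{equation}
Removing an unmarked site shows in the same way that $s_0+(K-1)\alpha s_0'$ is the mean logarithm of the normalization in (\ref{RS}). This is the usual form of the {\sc rs} value.

\subsection{The first correction}

Let $0<\alpha<\alpha_*$. Give every ordered $K$-tuple of sites a Poisson$(\alpha N^{1-K})$ number of factors, and discard the factors with a repeated site. Then $M$ is Poisson with mean $\alpha N-c/2+O(1/N)$. By (\ref{local}) the average of $\varphi$ in this ensemble is $\pi(\varphi)+\lambda(\varphi)/N+O(N^{-2})$, with
\begin{equation}\label{lambda}
\lambda(\varphi)=\gamma_1-\tfrac c2\gamma_0'+\tfrac\alpha2\gamma_0'' .
\end{equation}
Write $\dot\pi(\varphi)=\gamma_0'$. The bound $|\pi_{\alpha+h}(\varphi)-\pi_\alpha(\varphi)|\le C|h|\|\varphi\|_k$ for one leg, applied to two legs in turn, shows that $\dot\pi$ obeys the product rule over legs. In particular it vanishes when two legs are centred.

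Removing a site leaves the same ensemble with $N-1$ sites and density $\alpha'=\alpha(1-1/N)^{K-1}$. Before discarding, the removed site has a Poisson$(K\alpha')$ number of factors with independent uniform slots. Comparing terms of order $1/N$ gives
\begin{equation}\label{first}
\lambda(\varphi)=\sum_dp_d\lambda(\varphi^{(d)})-(K-1)\alpha\dot\pi(\varphi)+\sum_dp_d\sum_\varpi\big[\pi(\varphi^{(d,\varpi)})-\pi(\varphi^{(d)})\big].
\end{equation}
Here $\varpi$ runs over the patterns with one coincidence, and $\varphi^{(d,\varpi)}$ is the corresponding test function.

We solve (\ref{first}) with diagrams. To {\it split} a joint is to replace it by two independently dressed sites, one on each side. This is the effect of inserting $P$, so $Q$ means ``unsplit minus split''. A {\it signed sum} over a set of joints runs over all subsets that are split, with a factor $-1$ for each splitting. The loop of length one is a discarded factor, so $F^c_1=F^o_0=0$. The signed sum of $\E\ln Z$ over all joints of a loop is
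\[
\Lambda_n=F_n^c-nF_n^o+nF^o_{n-1}.
\]
Indeed, any shorter chain cancels on summing over a joint that does not touch it.

For a function $\varphi$ with one leg, define three signed sums of $\E\varphi$ evaluated on the tensor at a root:
\begin{itemize}
\item $O_n(\varphi)$: the root is an end of a dressed chain, and the sum is over its $n-1$ joints;
\item $C_n(\varphi)$: the root is a joint of a dressed loop, and the sum is over the other joints;
\item $C_n^*(\varphi)$: the root is a pendant site of a dressed loop, and the sum is over all joints.
\end{itemize}
Put $G_n=C_n-2O_n+(K-2)C_n^*$. Differentiating $\pi(\varphi)=\sum_d p_d\pi(\varphi^{(d)})$ gives $\dot\pi(\varphi)=\dot\pi(\cL\varphi)+K\pi(\cT\varphi)$ for centred $\varphi$. Hence
\begin{equation}\label{response}
\dot\pi(\varphi)=K\sum_{n\ge1}c^{n-1}O_n(\varphi).
\end{equation}
Along a chain, a signed sum is a power of $Q\cT$. By (S), this series and those below therefore converge exponentially fast, uniformly in $\alpha$.

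{\it Three or more centred legs.} After one coincidence a centred leg remains, so the last two terms of (\ref{first}) vanish. The downward induction used for $\gamma_0$ gives $\lambda(\varphi)=0$.

{\it Two legs, both centred.} The only contributing coincidence is that of a slot with the second marked site. Thus $\lambda(\varphi)-\lambda(\cL\varphi)$ is $c$ times the mean of $\varphi$ at the ends of a dressed chain of length one. Iterating,
\begin{equation}\label{two}
\lambda(\varphi)=\sum_{n\ge1}c^n\,\big(\text{signed sum of $\E\varphi$ at the ends of a dressed chain of length $n$}\big).
\end{equation}

{\it One centred leg.} The mean number of pairs of slots is $c^2/2$ in different factors and $(K-2)c/2$ in the same factor. A pair either coincides or is joined by a chain through (\ref{two}). This produces $C_n$ in the first case and $C_n^*$ in the second. With (\ref{response}), and since $C_1(\varphi)=\pi(\varphi)=0$,
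\begin{equation}\label{oneleg}
\lambda(\varphi)-\lambda(\cL\varphi)=\tfrac12\sum_{n\ge1}c^nG_n(\varphi).
\end{equation}

Let $g_1=Q_1\Pi_2\cdots\Pi_Kg$, $g_{12}=Q_1Q_2\Pi_3\cdots\Pi_Kg$ and $\chi=\sum_{n\ge0}\cL^ng_1$. In (\ref{two}) the factor in $g_{12}$ closes the chain into a loop. Applying (\ref{oneleg}) to $\chi$, we obtain
\begin{equation}\label{lg}
\lambda(g)=K\lambda(g_1)+\binom K2\lambda(g_{12})=\frac K2\sum_{n\ge1}c^nG_n(\chi)+\binom K2\sum_{n\ge2}c^{n-1}\Lambda_n .
\end{equation}

It remains to recognize a derivative. For a tensor $m$ with one leg let $f_m(W)=\ln\sum_sm(s)W(s)-\ln\sum_sW(s)$. Then
\begin{equation}\label{recip}
\dot\pi(f_m)=K\,\E\chi(\nu m),
\end{equation}
where $\nu m$ is the pointwise product. To see this, use (\ref{response}) for $Qf_m$ on the left and the definition of $\chi$ on the right. On each side the coefficient of $Kc^{n-1}$ is the signed sum of $\E\ln Z$ for a dressed chain of length $n$ with $m$ attached at an end, the sum being over the joints and the point of attachment. The terms $\ln\sum_s W(s)$ cancel in these sums.

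Differentiate $\Lambda_n$ one dressing at a time with (\ref{recip}). An unsplit joint contributes $KC_n(\chi)$, a split joint $-2KO_n(\chi)$, and a pendant site $KC_n^*(\chi)$. So $\Lambda_n'=nKG_n(\chi)$. Since $\Lambda_1=-s_0'$, Eqs.~(\ref{lg}), (\ref{lambda}) and (\ref{gammas}) give
\[
\frac d{d\alpha}\sum_{n\ge1}\frac{c^n}{2n}\Lambda_n=\lambda(g)-\binom K2s_0'=\frac d{d\alpha}\Big[s_1+\frac\alpha2s_0''-\frac c2s_0'\Big].
\]
Both differentiated expressions are continuous on $[0,\alpha_*]$ and vanish at $0$, and the term $n=1$ is $-cs_0'/2$. This proves (\ref{loop}) and Theorem~\ref{general}.

\subsection{Two criteria}

For tensors with one leg let $\dist(u,u')=|\ln[u(+)u'(-)/u(-)u'(+)]|$ if this ratio has exponent zero, and $\infty$ otherwise. For a $2\times2$ matrix, $\diam$ is the distance between its columns, or equivalently between its rows. Let $\theta_n=\E\min(1,\diam(T_1\cdots T_n))$ for independent transfer matrices.

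\begin{lemma}\label{stab}
If {\rm(M)} holds and $c^n\theta_n\le C\rho^n$, then {\rm(S)} holds.
\end{lemma}

The {\it $R$-ball} of a site consists of that site and of all factors that contain a site at distance less than $R$ from it, together with their sites. A probability is {\it overwhelming} if it is $1-O(N^{-A})$ for all $A$. For $K$-sat with some spins pinned, the law of the spins is uniform on the ground states of the pinned formula.

\begin{lemma}\label{decor}
Assume {\rm(M)}, that $\nu_R\to\nu\sim\pi$, and that for each $R$ there is a function $\xi\ge0$ of the tree of depth $R$ with
\begin{equation}\label{D1}
\E\min\big(1,\xi+\dist(\nu_R,\nu)\big)\le C\rho^R .
\end{equation}
Assume also that, for fixed $\varepsilon>0$, $R=\lfloor\varepsilon\ln N\rfloor$ and $|M-\alpha N|\le\sqrt N$, the following holds with overwhelming probability. Mark any $\ell\le\ln N$ sites, of total degree $D$. Let $I$ be any set of marked sites whose $R$-balls are disjoint trees, contain no other marked site, and have $\xi_i\le1$. Let $\nu_i$ be the root marginals of these trees. For any pinning of the other marked spins, the law $W_I$ of the spins in $I$ satisfies
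\begin{equation}\label{D2}
W_I(s)\ge\frac1X\prod_{i\in I}\nu_i(s_i),\qquad
\Big|\Big[\prod_{i\in I}(1-\nu_i\one)\,W_I\Big](s)\Big|\le X\prod_{i\in I}\xi_i\nu_i(s_i),
\end{equation}
with $X=e^{C(\ell+D)}$. Then {\rm(W)} holds.
\end{lemma}

One choice of $\xi$ always satisfies (\ref{D2}). Let $\delta_R$ be the largest distance between $\nu_R$ and the root tensor, over all values of the spins at depth $R$. Conditioning on the boundaries of the balls writes $W_I$ as a mixture of product laws whose factors are within $\delta_R$ of the $\nu_i$. So $\xi=\delta_R$ works, and only (\ref{D1}) has to be checked for it.

\section{Finite-size expansion of the K-sat entropy}\label{sat}

\subsection{The replica symmetric solution and its stability}

Write $h=\ln[\nu(+)/\nu(-)]$. Equation~(\ref{RS}) becomes
\begin{equation}\label{satrec}
h=\sum_{a=1}^d\pm u_a,\qquad u=-\ln\Big(1-\prod_{j=1}^{K-1}q_j\Big),\qquad q_j=q(\pm h_j),\qquad q(h)=\frac1{1+e^{-h}},
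\end{equation}
with independent uniform signs. Since $1-\prod_i q_i\ge1-q_j$,
\begin{equation}\label{deriv}
\Big|\frac{\partial u}{\partial h_j}\Big|\le\prod_iq_i,\qquad 0\le u\le\ln2+\max(0,\pm h_1).
\end{equation}
Averaging over its sign turns any $q_i$ into $1/2$, as in the treatment of $K=2$ in Ref.~\cite{Ach}. Interpolating linearly between two sets of inputs therefore shows that the fields of $\nu_R$ satisfy $\E|h_{R+1}-h_R|\le C(c\,2^{1-K})^R$. In cases (a) and (b) we have $c\,2^{1-K}<1$ on $[0,\alpha_*]$. So $\nu_R$ converges, its limit solves (\ref{RS}), and $\E\dist(\nu_R,\nu)\le C\rho^R$.

For the same reason a transfer matrix maps a bounded interval of fields to one whose mean length is at most $2^{1-K}$ times as large. If $K\ge3$, then $\diam T\le\ln2+|h|$, with $h$ the field of a pendant site, and so $\theta_n\le C2^{(1-K)n}$.

If $K=2$, the first matrix maps the line to a half-line. Each further matrix makes a half-line bounded with probability $1/2$, depending only on the signs. If this happens at step $k$, the resulting length is at most $\sum_{i\le k}(\ln2+|h_i|)$, where the $h_i$ are the dressings. Hence
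\[
\theta_n\le2^{1-n}+C\sum_{k\le n}2^{-k}\,k\,2^{k-n}\le Cn^22^{-n}.
\]
In both cases Lemma~\ref{stab} applies once (M) is known. It remains to check (M) and the assumptions of Lemma~\ref{decor}.

\subsection{The range $\alpha<2/K$}

Let $\kappa=K\alpha/2<1$. Fix a site $v$ of the Poisson tree and a direction $\pm$. Take the child clauses that push $v$ in this direction. In each, pass to the first child, with the direction that falsifies its literal, and repeat. This is a branching process with Poisson$(\kappa)$ offspring. Its number of clauses $Y_v^\pm$ has all moments, and it survives $k$ generations with probability at most $\kappa^k$. By (\ref{deriv}), the field of the subtree of $v$ lies in
\[
I_v=[-Y_v^-\ln2,\;Y_v^+\ln2].
\]
This proves (M). The second bound in (\ref{deriv}) also holds for real $z\in(0,1)$. So the inclusion remains true under any boundary condition that neither process reaches, uniformly as $z\downarrow0$.

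Put $n=\lfloor\epsilon R\rfloor$. With probability at least $1-2c^n\kappa^{R-n}$, no process started at depth $n$ reaches depth $R$. For small $\epsilon$ this probability is at least $1-C\rho^R$. On this event, $\delta_R$ is at most the length of the interval obtained by propagating the $I_v$ from depth $n$ to the root with (\ref{satrec}).

Consider one step of this propagation. Let $q_j$ range over $[q_j^-,q_j^+]$ as $h_j$ ranges over $I_j$. By sign symmetry $\E q_j^+=a$ and $\E q_j^-=1-a$ for some $a\in[0,1]$. Raising the $q_j$ one at a time, we find that the range of $u$ has length at most
\[
\sum_j\ \prod_{i<j}q_i^+\prod_{i>j}q_i^-\int_{I_j}q(\pm h)\,dh .
\]
The children are independent, so the mean of this is
\[
\tfrac12\E|I_1|\sum_{j=0}^{K-2}a^j(1-a)^{K-2-j}\le\tfrac12\E|I_1| .
\]
Each level thus multiplies the mean length by at most $\kappa$. Hence $\E\min(1,\delta_R)\le C\rho^R$, and case (a) follows.

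\subsection{Large $K$}

Now let $\alpha\le\alpha_*=2^{K-6}/K^2$. Distinguishing whether or not $\prod_j q_j\le1/2$ gives
\[
e^u-1\le2\prod_jq_j+(1+e^{|h_1|})\,1\{\text{all }q_j>1/2\}.
\]
Therefore $m_R=\E\cosh h_R$ satisfies
\[
m_{R+1}=\exp\big(K\alpha\,\E(\cosh u-1)\big)\le\exp\big(K\alpha2^{1-K}(3+2m_R)\big).
\]
By induction $m_R\le2$, which proves (M).

Uniqueness fails in most of this range, so $\delta_R$ cannot be used. We combine an exchange between two copies, in the manner of van den Berg~\cite{vdB}, with the local lemma. High degrees are handled by a closure procedure of the kind used in Refs.~\cite{CF,GGGY}.

\medskip\noindent{\it Bad sites.}
Let $D_0=2K\alpha_*=2^{K-5}/K$. The {\it seeds} are the pinned sites and the sites of degree greater than $D_0$. Declare them bad. As long as some clause that is not yet bad has three bad sites, declare it and all its sites bad.

With overwhelming probability, for every choice of at most $\ln N$ pinned sites, every connected component of bad clauses has fewer than $\ln^2N$ clauses. Indeed, each step merges at most $K$ components. So otherwise, at some stage, there is a component with $k$ clauses, where $\ln^2N\le k\le K\ln^2N+1$. It has at most $(K-3)k$ sites that are not seeds. Hence it either covers at most $(K-\frac32)k$ sites or contains $k$ sites of degree greater than $D_0$. The expected number of sets of $k$ clauses of the first kind is at most $(C(Kk)^KN^{-1/2})^k$. For the second kind it is at most
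\[
N(3K^2\alpha_*)^k\cdot2^{Kk}\cdot2^{-(D_0-K)k}e^{(1+o(1))D_0k/2}.
\]
The three factors count the connected sets, choose the $k$ sites, and apply a Chernoff bound to their total degree. For large $K$ both expectations are smaller than every power of $1/N$.

\medskip\noindent{\it Local uniformity.}
We use the following form of the local lemma~\cite{HSS}. Consider events determined by independent variables. Suppose each has probability at most $p(1-p)^m$, where $m$ is the number of others that share a variable with it. Then with positive probability none occurs. Conditioning on this increases the probability of any event that shares variables with $m'$ of them by at most a factor $(1-p)^{-m'}$.

A clause that is not bad has at least $K-2$ sites that are not bad, each of degree at most $D_0$. With $p=2^{3-K}$ we have $(1-p)^{KD_0}\ge1/2$. So for any values of the bad spins, all these clauses can be satisfied, and every ground state satisfies them. Moreover, $k$ given spins that are not bad take prescribed values with probability at most
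\begin{equation}\label{LU}
2^{-k(1-1/K)} .
\end{equation}
The same holds, with the same bad set, for a uniform solution of the formula formed by a tree ball.

\medskip\noindent{\it Locating bad clauses.}
In a tree of depth $R$ define {\it heavy} sites from the leaves upwards. A site is heavy if it has at least $D_0-1$ child clauses, or a child clause with two heavy children. In the Poisson tree the first event has probability $y_0\le e^{-\Omega(D_0)}$. Iterating $y\mapsto y_0+K^3\alpha y^2$ from zero shows that a site is heavy with probability at most $2y_0$.

Take a tree ball without pinned sites. Let $n(v)$ count $v$ and the descendants joined to it by bad clauses. We claim that if $v$ becomes bad before its parent clause and $\mathrm{depth}(v)+\log_2n(v)<R$, then $v$ is heavy. If $v$ is a seed this is clear. Otherwise it was made bad by a child clause with three children that were already bad. Two of these children have $n(\cdot)\le n(v)/2$, and induction applies.

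For large $N$ the depth condition holds at all depths up to $R/2$. A bad clause on a downward path has a child off the path that became bad before it. So on a path of length $\lfloor R/2\rfloor$ from the root, every bad clause has a heavy child off the path. Summing over these paths, put
\[
\zeta=\sum_{\text{paths}}\ \prod_{a\in\text{path}}\big(2^{5-K}+1\{a\text{ has a heavy child off the path}\}\big).
\]
In the Poisson tree the subtrees off a path are independent, so
\[
\E\zeta\le\big(c\,(2^{5-K}+2Ky_0)\big)^{\lfloor R/2\rfloor}\le(2/3)^{\lfloor R/2\rfloor}.
\]

\medskip\noindent{\it The exchange.}
Let $I$ be as in Lemma~\ref{decor}. Let $\sigma$ be a uniform ground state of the pinned formula, and $\sigma'$ an independent uniform solution of the union of the balls. Then
\begin{equation}\label{swap}
\Big[\prod_{i\in I}(1-\nu_i\one)\,W_I\Big](s)=\E\prod_{i\in I}\big(1\{\sigma_i=s_i\}-1\{\sigma'_i=s_i\}\big).
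\end{equation}
Call a clause of a ball {\it critical} if its child literals are all false in $\sigma$, or all false in $\sigma'$. Let $V_i$ be the set of sites reached from $i$ by descending through critical clauses. Say that $i$ {\it escapes} if $V_i$ reaches depth $\lfloor R/2\rfloor$.

If some $i$ does not escape, take the first such $i$ and exchange $\sigma$ and $\sigma'$ on $V_i$. A clause that meets $V_i$ either lies inside it or is satisfied in both configurations by children outside it. The new $\sigma$ thus satisfies all these clauses. By minimality the old one did too, so the new $\sigma'$ is a solution. The exchange preserves all the sets $V_j$. It is therefore a measure-preserving involution, and it reverses the sign of the product in (\ref{swap}).

It follows that (\ref{swap}) is bounded in absolute value by the probability that every $i\in I$ escapes. Take a union bound over one path in each ball and, for each clause on these paths that is not bad, over the copy in which its child literals are false. Such a clause has at least $K-3$ children that are not bad, and different clauses have different children. By (\ref{LU}) each costs a factor $2\cdot2^{4-K}$. The probability is therefore at most $\prod_i\zeta_i$.

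Set $\xi=2\zeta/\min_s\nu_R(s)$. We have proved the second inequality in (\ref{D2}). For a single root with $\xi_i\le1$ and the other marked spins pinned, the bound $\zeta_i$ shows that $s_i$ has probability at least $\nu_i(s_i)/2$. Pinning the roots one after another gives the first inequality. Finally, by the Cauchy--Schwarz inequality and $m_R\le2$,
\[
\E\min(1,\xi)\le\E\sqrt\xi\le C\sqrt{\E\zeta}.
\]
This gives (\ref{D1}) and completes case (b).

\section{Discussion}\label{disc}

In cases (a) and (b), no coefficient $s_j$ has a singularity of finite order at the percolation threshold. Although the giant component has an extensive number of loops, the averaged entropy differs from $Ns_0$ by a bounded amount.

The cluster expansion is recovered at $\alpha=0$. For fixed $M$, $S(N,M)$ is a finite sum over clusters. By (\ref{expansion}), the coefficient of $M^iN^{1-i-j}$ in its expansion is $s_j^{(i)}(0)/i!$. This gives an independent test of (\ref{loop}). For 2-sat the known series~\cite{MZ,SC} is
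\[
s_0=\ln2+\alpha\ln\frac34+\alpha^2\ln\frac{80}{81}+\frac{\alpha^3}3\ln\frac{3^{29}7^6}{2^{28}5^{15}}+O(\alpha^4).
\]
At $\alpha=0$ one has $F_1^o=\ln\frac34$, $F_2^o=\frac12\ln5-2\ln2$ and $F_2^c=\frac14\ln3-\frac54\ln2$. Thus $\Lambda_2=\frac14\ln(3^9/(2^55^4))$, and (\ref{loop}) yields
\[
s_1=\alpha\ln\frac{81}{80}+\frac{\alpha^2}4\ln\frac{2^{107}5^{56}}{3^{107}7^{24}}+O(\alpha^3).
\]
Both terms agree with those found by enumeration in Ref.~\cite{SC}.

The terms $n\ge3$ of (\ref{loop}) are, up to the factor $-1/\beta$, those of the replica prediction, Eq.~(25) of Ref.~\cite{Ferrari}. The shortest terms depend on the ensemble, since we allow repeated edges. The term $-\alpha s_0''/2$ comes from fixing $M$. It cancels when (\ref{expansion}) is averaged over a Poisson number of factors with mean $\alpha N$.

For 2-sat with $\alpha<1$ the probability of unsatisfiability is $O(1/N)$~\cite{CR}. Conditioning on satisfiability therefore changes the mean entropy by $O(1)$. The central limit theorem of Ref.~\cite{CLT}, which is centred at this conditional mean, can now be centred at the explicit value $Ns_0(M/N)$.

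\section{Dilute magnets}\label{mag}

For a magnet the recursion for the log-odds is
\[
h=2\beta H+\sum_a f_{J_a}(h_a),\qquad f_J(h)=2\operatorname{artanh}\big(\tanh(\beta J)\tanh(h/2)\big).
\]
Since $|f_J|\le2\beta|J|$, we have $|h|\le C(1+d)$, and (M) holds. Moreover $|f_J'|\le\tanh(\beta|J|)$. In case (d) it follows that $\E\delta_R$ and $c^n\theta_n$ decay exponentially. The marginals $\nu_{R'}$ with $R'\ge R$ lie within $\delta_R$ of $\nu_R$, so they converge. Lemmas~\ref{stab} and~\ref{decor} then settle this case.

For case (c) put $\rho=1/\cosh(\beta H_0)$, and let $\av\cdot_G$ be the Gibbs average on a finite graph $G$. Suppose the sites of $I$ have disjoint tree balls of radius $R$, with root magnetizations $m_i$, and let $V$ be a set of sites outside these balls. We claim that
\begin{equation}\label{current}
\Big|\Big\langle\prod_{v\in V}s_v\prod_{i\in I}(s_i-m_i)\Big\rangle_G\Big|\le2^{|I|}\rho^{R|I|}.
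\end{equation}

We use random currents, with the fields represented by edges to a ghost site; compare Ref.~\cite{Ott}. A current assigns an integer $n_e\ge0$ to each edge and has weight $\prod_e(\beta J_e)^{n_e}/n_e!$, where $J_e=H_v$ on the ghost edge of $v$. Its sources are the ordinary sites where the incident currents have odd sum. The correlation of a set of spins is the weight of the currents with that set of sources, divided by the weight of those with none.

Let $n$ be a current on $G$, and $n'$ a current on the subgraph $G'$ formed by the balls and their ghost edges. The switching lemma~\cite{ADS} states the following. Fix $n+n'$, and suppose that its support connects $i$ to the ghost within $G'$. Then the total weight of the pairs $(n,n')$ with given sources is unchanged when the source $i$ is moved from one current to the other.

Expanding the product in (\ref{current}) gives an alternating sum over the ways of assigning each source $i\in I$ to $n$ or to $n'$. By the switching lemma everything cancels, except when no $i$ is connected to the ghost within its ball. In that case, by parity, the cluster of each $i$ along ordinary edges of its ball reaches depth $R$. These clusters contain at least $R|I|$ sites, and $n$ vanishes on all their ghost edges. Given the other currents and the parities, the even ghost currents of $n$ are independent, and each vanishes with probability at most $\rho$. Each of the $2^{|I|}$ terms has normalized total weight at most one. This proves (\ref{current}).

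Any configuration of $\ell$ spins of total degree $D$ has probability at least $e^{-C(\ell+D)}$. Expanding the indicators of the pinned values in products of spins, we obtain (\ref{D2}) from (\ref{current}), with $\xi=\rho^R$. Applied to a deeper tree with $|I|=1$, Eq.~(\ref{current}) also shows that $\nu_R$ converges and that $\E|h-h_R|\le C\rho^R$. So (W) holds.

For (S), multiply the cavity fields at depth $n$ of the Poisson tree by $t\in[0,1]$. The $f_J$ are nondecreasing and concave on $[0,\infty)$, so the root field is concave in $t$. It equals $h_{n-1}$ at $t=0$ and $h$ at $t=1$. Its derivative at $t=1$ is therefore at most $h-h_{n-1}$. Summing over paths and averaging gives
\[
c^n\,\E\Big[\tilde h\,\big(q(\tilde h+a_+)-q(\tilde h+a_-)\big)\Big]\le C\rho^n .
\]
Here $a_\pm$ are the log-odds of the rows of $T_1\cdots T_n$, and $\tilde h\ge2\beta H_0$ is an independent cavity field. The $a_\pm$ are bounded, and $a_+-a_-=\diam(T_1\cdots T_n)$. With probability $e^{-c}$ the site of $\tilde h$ has no children, and then $\tilde h$ is bounded too. Hence $c^n\theta_n\le C\rho^n$. This completes the proof of Theorem~\ref{main}.

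\section{Conclusions and perspectives}\label{concl}

The counting of loops by powers of $1/N$, which is evident for finite clusters, survives percolation in the four regimes of Theorem~\ref{main}. The first correction then has the form predicted by the replica method.

Several questions remain. For $K\ge3$ we do not reach the condensation threshold, although for large $K$ the leading term is known up to it~\cite{HLY}. Theorem~\ref{general} reduces that extension to (M), (S) and (W). We prove smoothness of the coefficients but not convergence of their Taylor series. Finally, our bounds for 2-sat are not uniform as $\alpha\to1$, and so they do not describe the critical window.

\section*{Appendix}

\noindent{\it Proof of Lemma~\ref{stab}.}
Let $n\ge2$. We have $\cL^n\varphi=c^nQ_1Y$, where $Y(W)$ is the signed sum of $\E\varphi(T_1\cdots T_nW)$ over all ways of inserting independent matrices $P$ between consecutive $T_i$. Put
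\[
u_i=T_1\cdots T_i\nu,\qquad v_i^\top=\one T_i\cdots T_n,\qquad f(u,v)=\varphi(uv^\top W).
\]
If the first insertion follows $T_i$ and the last follows $T_j$, the product is proportional to $u_iv_{j+1}^\top$. The sum over the insertions in between vanishes unless $j=i$ or $j=i+1$. Therefore
\[
Y(W)=\E\Big[\varphi(T_1\cdots T_nW)-\sum_{i=1}^{n-1}f(u_i,v_{i+1})+\sum_{i=1}^{n-2}f(u_i,v_{i+2})\Big].
\]
With $u=u_{n-1}$, telescoping turns the bracket into
\[
\big[\varphi(T_1\cdots T_nW)-f(u,v_2)\big]-\sum_{i=1}^{n-2}\big[f(u_i,v_{i+1})-f(u_i,v_{i+2})-f(u,v_{i+1})+f(u,v_{i+2})\big].
\]
Two positive combinations of the columns of a matrix are at distance at most its diameter. So the columns of $T_1\cdots T_n$ are within $\diam(T_1\cdots T_{n-1})$ of $u$, and its rows are within $\diam(T_2\cdots T_n)$ of $v_2$. Up to a scalar, its entries thus differ in logarithm from those of $uv_2^\top$ by at most the sum of these diameters. Likewise
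\[
\dist(u_i,u)\le\diam(T_1\cdots T_i),\qquad\dist(v_{i+1},v_{i+2})\le\diam(T_{i+2}\cdots T_n),
\]
and these last two bounds are independent.

When a distance is less than one, interpolate the logarithms linearly. Otherwise use the triangle inequality. As in (\ref{compose}), every derivative of $Y$ of order at most $k$ is then bounded by $C^\ell\|\varphi\|_{k+2}(1+\osc W)\sum_i\E[\Omega\eta_i]$. Here $\eta_i\in[0,1]$, with $\E\eta_0\le2\theta_{n-1}$ and $\E\eta_i\le\theta_i\theta_{n-1-i}$ for $1\le i\le n-2$. The variable $\Omega$ is $n$ plus the sum of the oscillations of all the dressings. By (M) and H\"older's inequality, $\E[\Omega\eta_i]\le C_pn(\E\eta_i)^{1-1/p}$. Hence
\[
\|\cL^n\varphi\|_k\le C^\ell n^2\big(c^{1/p}\rho^{1-1/p}\big)^{n-1}\|\varphi\|_{k+2},
\]
and it suffices to take $p$ large. \qed

\bigskip\noindent{\it Proof of Lemma~\ref{decor}.}
By (\ref{crude}) we may assume $\ell\le\ln N$. Let $\varphi$ be centred in legs $1,\dots,r$. Below, $\delta>0$ does not depend on $r$. Fix $r$ disjoint groups of $m=\lfloor N^{1/10}\rfloor$ sites, and $\ell-r$ further sites. Choose $\varepsilon$ so small that the Poisson tree of depth $R$ has mean size $O(N^{1/20})$.

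{\it Coupling with trees.} Explore the balls of the $rm$ sites in turn, abandoning a ball when its size exceeds $N^{1/10}$. With overwhelming probability all degrees are at most $\ln^2N$. At each step the number of new factors is binomial, within total variation distance $O(N^{-1/2})$ of Poisson$(K\alpha)$. Each new slot hits a site already seen or fixed with probability $O(N^{-4/5})$. We can therefore couple the balls with independent Poisson trees so that, given the past, each exploration succeeds with probability $1-O(N^{-1/20})$. Success means that the ball agrees with its tree and meets no other fixed site and no earlier exploration.

By the Azuma--Hoeffding inequality and (\ref{D1}), the following hold in every group with overwhelming probability. The fraction of failures and the average of $\min(1,\xi+\dist(\nu_R,\nu))$ are at most $N^{-\delta}$. When $[-m^{1/12},m^{1/12}]$ is divided into cells of length about $m^{-1/12}$, the fraction of limiting root fields in each cell is within $m^{-1/3}$ of its probability.

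Condition on the system and the trees. In group $i$ we couple a uniform site $v_i$ with a vector $\nu_i'\sim\pi$ by matching cells, independently for different groups. Put $\eta_i=\min(1,\xi_i+\dist(\nu_i,\nu_i'))$ if the exploration at $v_i$ succeeded, and $\eta_i=1$ otherwise. On the event above, and by (M), the conditional mean of $\eta_i$ is $O(N^{-\delta})$, after decreasing $\delta$ if necessary. Hence $\E\prod_i\eta_i\le CN^{-\delta r}$.

{\it A mixed difference.} Let $W$ be the tensor at $v_1,\dots,v_r$ and the $\ell-r$ further sites, so that $\av\varphi=\E\varphi(W)$. For $t\in[0,1]^r$ put
\[
W_t=\prod_{i\le r}\big(t_i+(1-t_i)\nu_i'\one\big)W .
\]
At a corner of the cube, $W_t$ depends only on the $v_i$ with $t_i=1$ and on the $\nu_i'$ with $t_i=0$. These are conditionally independent. By centring, $\E\varphi(W_t)=0$ at every corner except $(1,\dots,1)$. So $\av\varphi$ is the mean of the alternating sum of $\varphi(W_t)$ over the corners.

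For the coordinates with $\eta_i=1$ use the triangle inequality. For the others write the alternating sum as the integral of a mixed derivative. Let $I$ be a set of the latter coordinates, and fix the spins on all other legs. By (\ref{D2}) the remaining entries of $W$ have a common exponent and are proportional to $W_I$. Write
\[
1-\nu_i'\one=(1-\nu_i\one)+(\nu_i-\nu_i')\one
\]
and use both inequalities in (\ref{D2}), for $I$ and its subsets. The operators on the other legs have nonnegative entries, so we obtain
\[
|\partial_{t_I}W_t(s)|\le CX^2\,W_t(s)\prod_{i\in I}\eta_i .
\]
By the chain rule, a mixed derivative of $\varphi(W_t)$ is a sum of at most $C^\ell$ terms. Each is a derivative of $\varphi$ times a product of ratios $\partial_{t_I}W_t(s)/W_t(s)$, in which the sets $I$ partition the differentiated coordinates. The alternating sum is thus bounded by
\[
C^\ell\|\varphi\|_r\,X^{2r}\Big(N+\sum_i\osc\nu_i'\Big)\prod_i\eta_i .
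\]
The marked sites are independent of the system, so $\E e^{aD}\le C_a^\ell$ for every $a$. By (M) and H\"older's inequality,
\[
|\av\varphi_{N,M}|\le C^\ell\|\varphi\|_r\,N^{1-\delta r/2},
\]
the exceptional events being negligible. Taking $r$ large proves (W). \qed

\end{document}
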